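# The exact convergence range of conjugate gradient methods with a Majorize-Minimize line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Chouzenoux, Moussaoui and Idier proved that a family of conjugate gradient methods with parameters $(\mu,\omega)$ converges, in the sense $\liminf\|g_k\|=0$, under their Majorize-Minimize (MM) line search for barrier functions. Their theorem requires strong convexity as soon as $\mu>0$. We determine, for constant parameters, exactly when convexity can be dropped. Under their other assumptions (a Lipschitz gradient near a bounded level set and suitable quadratic majorants), convergence is guaranteed if and only if $2\mu+\omega\le1$ and $(\mu,\omega)\ne(1/2,0)$. More generally, for the three-parameter family of Dai and Yuan, the exact range is $\lambda+2\mu+\omega\le2$ with one half-open edge removed, a condition on the derivative of the majorant being assumed when $\omega>\lambda$. In the interior of this range, the whole gradient sequence tends to zero, accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations, and the iterates converge if the criterion is analytic. Outside the range, we give counterexamples for every number of MM subiterations, using point-dependent majorant curvatures.

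**Keywords** Nonlinear conjugate gradient · convergence · majorize-minimize algorithm · barrier function · line search

## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal C}\ F(x)=P(x)+\sum_{i=1}^m\psi_i(a_i^Tx+\rho_i),\qquad \mathcal C=\{x\in\mathbb R^n: a_i^Tx+\rho_i>0\ \ \forall i\},\tag{1}$$
where $P$ is differentiable and each $\psi_i(t)$ is a positive multiple of $-\log t$, $t\log t$ or $-t^r$ with $0<r<1$. Let $g_k=\nabla F(x_k)$ and $y_k=g_{k+1}-g_k$. Starting from $d_0=-g_0$, the nonlinear conjugate gradient (NLCG) algorithm of [1] computes
$$x_{k+1}=x_k+\alpha_kd_k,\quad \tilde d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\quad d_{k+1}=-\operatorname{sign}(g_{k+1}^T\tilde d_{k+1})\,\tilde d_{k+1},\tag{2}$$
where $\alpha_k$ results from a fixed number $J$ of MM subiterations. We take $\beta_{k+1}$ in the family of Dai and Yuan [2]:
$$\beta_{k+1}=\frac{(1-\lambda)\|g_{k+1}\|^2+\lambda g_{k+1}^Ty_k}{D_k},\quad D_k=(1-\mu-\omega)\|g_k\|^2+\mu d_k^Ty_k-\omega d_k^Tg_k,\tag{3}$$
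with constants $\lambda,\mu\in[0,1]$ and $\omega\in[0,1-\mu]$. The six vertices of this prism are classical formulas:

| | $(\mu,\omega)=(0,0)$ | $(1,0)$ | $(0,1)$ |
|---|---|---|---|
| $\lambda=0$ | Fletcher-Reeves (FR) | Dai-Yuan (DY) | conjugate descent |
| $\lambda=1$ | Polak-Ribière-Polyak (PRP) | Hestenes-Stiefel (HS) | Liu-Storey (LS) |

The analysis of [2] uses strong Wolfe steps and Powell's restart criterion. Stepsizes given by a formula were studied by Sun and Zhang [3] and by Chen and Sun [4]. Labat and Idier [5] treated quadratic MM steps, and Chouzenoux, Moussaoui and Idier [1] extended their result to barrier functions.

Theorem 2 of [1] concerns the face $\lambda=1$, with parameters that may depend on $k$. It gives $\liminf\|g_k\|=0$ on the edge $\mu=0$, and on the rest of the face if $F$ is strongly convex. Under an additional condition on the majorant, Theorem 3 of [1] covers FR, truncated PRP and, for convex $F$, DY. To our knowledge, for such stepsizes, convergence of the members with $\lambda=1$ and $\mu>0$ has been published only under strong convexity.

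In this paper we show that the exact range of convergence on nonconvex criteria is
$$\Omega=\{\lambda+2\mu+\omega\le2\}\setminus\{\lambda+2\mu=2,\ \omega=0,\ \lambda>0\}.\tag{4}$$
We work under the standing assumptions of [1], and use its additional condition only when $\omega>\lambda$. The set $\Omega$ fills five sixths of the prism. On the face $\lambda=1$, it replaces the edge $\mu=0$ by half of the triangle. In the interior of $\Omega$, and on parts of its boundary, we also replace the lower limit by a limit and obtain a rate. Outside $\Omega$, convexity suffices for every member except HS.

The assumptions are stated in §2 and the line search is recalled in §3. In §4 we introduce a potential for the search directions, from which the convergence results of §5 follow. Counterexamples are constructed in §6.

## 2 Preliminaries

**Assumption 1** The level set $\mathcal L_0=\{x:F(x)\le F(x_0)\}$ has a bounded neighborhood $\mathcal V\subset\mathcal C$ on which $\nabla F$ is $L$-Lipschitz.

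As observed in [1, §2], $\mathcal V$ then stays away from the boundary of $\mathcal C$. Thus $\mathcal L_0$ is compact.

**Assumption 2** There are uniformly bounded symmetric positive semidefinite matrices $M(x')$ such that
$$P(x)\le P(x')+\nabla P(x')^T(x-x')+\tfrac12(x-x')^TM(x')(x-x'),\qquad x,x'\in\mathcal V.$$
Either these matrices are uniformly positive definite, or the $a_i$ span $\mathbb R^n$.

**Assumption 3** At each point $x'$ where a majorant is formed during the search along $d$,
$$d^T\nabla P(x'+td)\le d^T\nabla P(x')+t\,d^TM(x')d,\qquad t\ge0.$$

These are Assumption 1, Assumption 5 and condition (28) of [1]. **In §§3–5, Assumptions 1 and 2 are in force, together with Assumption 3 if $\omega>\lambda$.** In particular, Assumption 3 is never needed on the face $\lambda=1$.

We suppose $g_k\ne0$ for all $k$, since the algorithm stops otherwise. If $D_k=0$ or $g_{k+1}^T\tilde d_{k+1}=0$, the algorithm *restarts* with $d_{k+1}=-g_{k+1}$. The convergence results allow arbitrary additional restarts. No restart occurs in the counterexamples.

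## 3 Majorize-Minimize line search

### 3.1 Definition

Let $f(\alpha)=F(x+\alpha d)$, with domain $(\alpha_-,\alpha_+)$. Let $B_1$ and $B_2$ collect the barrier terms of $f$ with $a_i^Td>0$ and $a_i^Td<0$, respectively. Set $\alpha^0=0$, and let $\alpha^{j+1}$ minimize
$$f(\alpha^j)+(\alpha-\alpha^j)f'(\alpha^j)+\frac{m^j}2(\alpha-\alpha^j)^2+w^j\Big[(\bar\alpha-\alpha^j)\log\frac{\bar\alpha-\alpha^j}{\bar\alpha-\alpha}-\alpha+\alpha^j\Big].$$
For $\alpha\ge\alpha^j$, the coefficients are
$$\bar\alpha=\alpha_+,\qquad m^j=d^TM(x+\alpha^jd)d+B_1''(\alpha^j),\qquad w^j=(\bar\alpha-\alpha^j)B_2''(\alpha^j).$$
For $\alpha\le\alpha^j$, one takes $\bar\alpha=\alpha_-$ and exchanges $B_1$ and $B_2$. The last term is omitted if $\bar\alpha$ is infinite. The stepsize is $\alpha^J$.

### 3.2 Properties of the stepsize

Put $\sigma_k=-g_k^Td_k>0$ and $\gamma_k=\sigma_k/\|d_k\|$.

**Property 1** ([1, Properties 4–6, Lemmas 5 and 7, proof of Theorem 3]) For each $J\ge1$ there are $\kappa,C_0>0$ such that
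$$F(x_k)-F(x_{k+1})\ge\kappa\gamma_k^2,\qquad \|x_{k+1}-x_k\|\le C_0\gamma_k.$$
Under Assumption 3, also $g_{k+1}^Td_k\le0$.

No other feature of the line search is used in §§4–5. With $K=\max(1,LC_0)$, Property 1 gives
$$\|y_k\|\le K\gamma_k,\qquad \sum_k\gamma_k^2\le\frac{F(x_0)-\min F}{\kappa}.\tag{5}$$

## 4 Properties of the direction series

Write $A=1-\mu-\omega$ and $b=\lambda+\mu-1$, and set
$$p_k=\frac{\|g_k\|^2}{\|d_k\|},\qquad q_k=\frac{\|g_k\|}{\|d_k\|},\qquad c_k=\frac{\gamma_k}{\|g_k\|},\qquad \chi_k=\frac{|\beta_{k+1}|\,\|d_k\|}{\|d_{k+1}\|}.$$
The number $c_k$ is the cosine of the angle between $d_k$ and $-g_k$, so it equals $1$ at a restart. The analysis rests on the potential
$$V_k=Ap_k+(1-A)\gamma_k>0.$$
If the algorithm fails to converge, $V_k$ tends to zero. We will show that this is impossible for parameters in $\Omega$.

### 4.1 One-step inequalities

**Lemma 1** (i) If there is no restart at $k+1$, then
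$$\max\Big\{\sqrt{1-c_{k+1}^2},\ 1-c_{k+1}q_{k+1}\Big\}\le\chi_k\le1+q_{k+1}.$$
(ii) If $c_k\le1/(8K)$, then $\|g_{k+1}\|\ge\frac78\|g_k\|$ and
$$\max(p_{k+1},V_{k+1})\le4K(\gamma_k+\gamma_{k+1}).\tag{6}$$

*Proof* (i) We have $\chi_k=\|\tilde d_{k+1}+g_{k+1}\|/\|d_{k+1}\|$, which gives the upper bound. With $c=c_{k+1}$ and $q=q_{k+1}$, it also gives
$$\chi_k^2\ge1-2cq+q^2=(1-c^2)+(q-c)^2=(1-cq)^2+q^2(1-c^2).$$

(ii) The first claim follows from (5). At a restart, (6) is immediate. Otherwise, use
$$\|g_{k+1}\|^2=-g_{k+1}^T\tilde d_{k+1}+\beta_{k+1}g_{k+1}^Td_k\tag{7}$$
and $|g_{k+1}^Td_k|\le2K\gamma_k\|d_k\|$ to obtain $p_{k+1}\le\gamma_{k+1}+2K\gamma_k(1+q_{k+1})$. Since
$$2K\gamma_kq_{k+1}=\frac{2K\gamma_k}{\|g_{k+1}\|}\,p_{k+1}\le\frac{p_{k+1}}2,$$
we get $p_{k+1}\le2\gamma_{k+1}+4K\gamma_k$, and (6) follows. ∎

We now rewrite $\beta_{k+1}$ in terms of the new directional derivative, a device due to Dai and Yuan [2, 6]. Since $D_k=V_k\|d_k\|+\mu g_{k+1}^Td_k$, equations (3) and (7) yield
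$$\beta_{k+1}V_k\|d_k\|=-b\|g_{k+1}\|^2-\mu g_{k+1}^T\tilde d_{k+1}+\lambda g_{k+1}^Ty_k.\tag{8}$$

**Lemma 2** Let $\lambda+2\mu+\omega\le2$, $\eta=\min(\lambda,\omega)$ and $\zeta=\max(A-|b|,0)$. If there is no restart at $k+1$, then
$$\chi_kV_k\le V_{k+1}-\eta\gamma_{k+1}-\zeta p_{k+1}+\lambda K\gamma_kq_{k+1}.\tag{9}$$

*Proof* The hypothesis means $b\le A$, while $\omega\le\lambda$ means $-b\le A$.

If $\omega\le\lambda$, take absolute values in (8) and divide by $\|d_{k+1}\|$:
$$\chi_kV_k\le|b|p_{k+1}+\mu\gamma_{k+1}+\lambda K\gamma_kq_{k+1}.$$
This is (9).

If $\omega>\lambda$, then $\eta=\lambda$, $\zeta=0$ and $-b=A+\omega-\lambda>0$. When $\beta_{k+1}<0$, changing signs in (8) gives $\chi_kV_k\le\mu\gamma_{k+1}+\lambda K\gamma_kq_{k+1}$, which implies (9). When $\beta_{k+1}\ge0$, equation (7) and $g_{k+1}^Td_k\le0$ give $p_{k+1}\le\gamma_{k+1}$. Then (8) yields
$$\chi_kV_k\le Ap_{k+1}+(\mu+\omega-\lambda)\gamma_{k+1}+\lambda K\gamma_kq_{k+1},$$
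which is again (9). ∎

### 4.2 Runs of nearly orthogonal directions

A single iteration need not provide sufficient descent. As in Dai et al. [7], we compensate by considering two consecutive iterations.

**Lemma 3** Let $(\lambda,\mu,\omega)\in\Omega$ with $\lambda>0$. There are $\delta\in(0,1/(8K)]$ and $\tau\in(0,1]$, depending only on $K$ and the parameters, such that
$$c_k\le\delta\ \text{ for all } i\le k\le j\quad\Longrightarrow\quad V_i\le2\tau^{\lfloor(j-i)/2\rfloor}V_j.$$
If $\omega>0$, one can take $\tau<1$.

*Proof* There is no restart in $[i,j]$. For $i\le k<j$, Lemma 1 gives
$$\gamma_k\le2\delta\|g_{k+1}\|,\qquad V_{k+1}\le12K\delta\|g_{k+1}\|,\qquad q_{k+1}\le12K\delta.\tag{10}$$

Suppose $\omega=0$. By (4), $\zeta=\min(\lambda,2-\lambda-2\mu)>0$. For small $\delta$,
$$V_{k+1}c_{k+1}q_{k+1}+K\gamma_kq_{k+1}\le(12K\delta^2+2K\delta)p_{k+1}\le\zeta p_{k+1}.$$
Hence (9) and Lemma 1 give $\chi_kV_k\le(1-c_{k+1}q_{k+1})V_{k+1}\le\chi_kV_{k+1}$. As $\chi_k>0$, the claim holds with $\tau=1$.

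Suppose $\omega>0$. Then $\eta>0$, $\gamma_k\le V_k/\eta$ and $\chi_k\ge1-\delta$. With $\vartheta=1-\delta-12K^2\delta/\eta$, inequality (9) implies
$$\vartheta V_k\le V_{k+1}-\eta\gamma_{k+1}.$$
Take $\delta$ small enough that $\vartheta\ge1/2$. Then $V_k\le2V_{k+1}$. For $k+2\le j$, two applications of the last display, followed by (6), give
$$\vartheta^2V_k\le V_{k+2}-\frac\eta2(\gamma_{k+1}+\gamma_{k+2})\le\Big(1-\frac{\eta}{8K}\Big)V_{k+2}.$$
Finally, $\tau=(1-\eta/(8K))/\vartheta^2$ is less than $1$ for small $\delta$. ∎

**Lemma 4** For any parameters, suppose that $\liminf\|g_k\|>0$. Then restarts eventually cease, the sequences $c_k,p_k,q_k,V_k$ tend to $0$, and $\chi_k\to1$. Moreover, $\chi_kV_k\le V_{k+1}$ cannot hold for all large $k$.

*Proof* By (5), $\sum c_k^2<\infty$. Hence restarts cease, and the limits follow from Lemma 1. If $\chi_kV_k\le V_{k+1}$ for all $k\ge i$, with $i$ large, then
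$$V_j\ge V_i\prod_{k>i}\sqrt{1-c_k^2}>0\qquad\text{for all } j\ge i.$$
This contradicts $V_j\to0$. ∎

## 5 Convergence results

### 5.1 Convergence without convexity

**Theorem 1** Let Assumptions 1 and 2 hold, as well as Assumption 3 if $\omega>\lambda$. For every $(\lambda,\mu,\omega)\in\Omega$ and every $J\ge1$, the NLCG algorithm satisfies $\liminf\|g_k\|=0$.

*Proof* Suppose otherwise. If $\lambda=0$, inequality (9) gives $\chi_kV_k\le V_{k+1}$ for all large $k$, contrary to Lemma 4. If $\lambda>0$, then $c_k\le\delta$ from some index $i$ on. Lemma 3 gives $V_j\ge V_i/2$ for all $j\ge i$, which contradicts $V_j\to0$. ∎

The case $\lambda=0$ is close to the classical analyses of FR and DY [6, 7]. The main difficulty is the case $\lambda>0$. There, the last term of (9) is not negligible, and it causes the failure on the edge removed in (4).

### 5.2 Rate and convergence of the whole sequence

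**Theorem 2** Under the hypotheses of Theorem 1, let $\lambda>0$.

(i) If $0<\mu+\omega<1$, there is a constant $C$, depending only on $\kappa$, $K$ and the parameters, such that
$$\min_{0\le k\le N}\|g_k\|^2\le\frac{C\,(F(x_0)-\min F)}{N},\qquad N\ge1.$$

(ii) If $\omega>0$, then $g_k\to0$. If moreover $P$ is real analytic on $\mathcal C$, then $\sum\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point.

*Proof* Call an index $k$ *good* if $c_k>\delta$. Call a maximal interval of other indices a *run*. The index $0$ and all restart indices are good.

(i) Let $\varepsilon=\min_{k\le N}\|g_k\|$ and $q_*=(1-A)/(4K)$. Suppose that a run starts at $k+1\le N$.

If $q_{k+1}\ge q_*$, then $V_{k+1}\ge Aq_*\varepsilon$. Otherwise, $\chi_k\ge1/2$ and $K\gamma_kq_{k+1}\le V_k/4$. Since $k$ is good, (9) then gives
$$V_{k+1}\ge V_k/4\ge(1-A)\delta\varepsilon/4.$$
By Lemma 3, there is therefore a constant $\kappa_1>0$ such that $V_k\ge\kappa_1\varepsilon$ at every index $k\le N$ of every run.

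Now let $1\le k\le N$. If $k-1$ or $k$ is good, then $\gamma_{k-1}+\gamma_k\ge\delta\varepsilon$. Otherwise, (6) gives $\gamma_{k-1}+\gamma_k\ge\kappa_1\varepsilon/(4K)$. Squaring, summing over $k$ and using (5) proves (i).

(ii) Along an infinite run, (5) and (6) would give $V_j\to0$, contrary to Lemma 3. So every run is a finite interval $[i,j]$. For $i\le k<j$, Lemma 3 and (10) give
$$\eta\gamma_k\le V_k\le24K\delta\,\tau^{\lfloor(j-k)/2\rfloor}\|g_j\|.$$
Also, $\gamma_j\le\|g_j\|\le\frac87\|g_{j+1}\|\le\frac{8}{7\delta}\gamma_{j+1}$, because $j+1$ is good. Since $\tau<1$,
$$\sum_{k=i}^j\gamma_k\le C_1\gamma_{j+1},\tag{11}$$
with $C_1$ independent of the run. By (5), it follows that $\|g_k\|\le(\delta^{-1}+KC_1)\gamma_{j+1}$ for $k\in[i,j]$. At good indices, $\|g_k\|\le\gamma_k/\delta$. Since $\gamma_k\to0$, we conclude that $g_k\to0$.

For analytic $P$, we apply the argument of Absil, Mahony and Andrews [8] to the good indices. Let $F_\infty=\lim F(x_k)$ and $R_k=F(x_k)-F_\infty>0$. The Łojasiewicz inequality, applied near the compact set $\mathcal L_0\cap\{F=F_\infty\}$, provides $\theta\in(0,1)$ and $\kappa_2>0$ such that $\|g_k\|\ge\kappa_2R_k^\theta$ for large $k$. For large good $k$, concavity gives
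$$R_k^{1-\theta}-R_{k+1}^{1-\theta}\ge(1-\theta)R_k^{-\theta}\kappa\gamma_k^2\ge(1-\theta)\kappa\kappa_2\delta\,\gamma_k.$$
Thus $\gamma_k$ is summable over the good indices, and over all indices by (11). Property 1 concludes the proof. ∎

### 5.3 Other conjugacy formulas

Outside $\Omega$ we have $b\ge A$ and $b>0$, hence $\mu>0$ and $\lambda>\omega$. The second case below is the truncation proposed by Powell [9] and analyzed under Wolfe conditions by Gilbert and Nocedal [10].

**Theorem 3** Let Assumptions 1 and 2 hold and $(\lambda,\mu,\omega)\notin\Omega$. Then $\liminf\|g_k\|=0$ in each of the following cases:

(i) $F$ is convex and the formula is not HS;

(ii) the algorithm is restarted whenever $\beta_{k+1}<0$.

*Proof* Suppose that $\liminf\|g_k\|>0$.

Assume first that $\beta_{k+1}\ge0$ for all large $k$. Since $b>0$ and $y_k\to0$, equation (8) gives $\chi_kV_k\le\mu\gamma_{k+1}\le V_{k+1}$ for all large $k$, contrary to Lemma 4. This settles (ii), because restarts cease. It also settles (i) when $\lambda<1$, because convexity gives $D_k\ge0$ and the numerator in (3) is eventually positive.

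There remains (i) with $\lambda=1$ and $\mu<1$. Convexity gives $D_k\ge A\|g_k\|^2+\omega\sigma_k$, so
$$\chi_k(Ap_k+\omega\gamma_k)\le K\gamma_kq_{k+1}.$$
If $\omega>0$, this contradicts $\chi_k\to1$ and $q_k\to0$. If $\omega=0$, then $A>0$ and $p_k=o(p_{k+1})$, which contradicts $0<p_k\to0$. ∎

## 6 Counterexamples

**Theorem 4** Let $(\lambda,\mu,\omega)\notin\Omega$ and $J\ge1$. There is a problem (1) in $\mathbb R^3$, with a starting point and matrices $M(\cdot)$ satisfying Assumptions 1–3, on which the NLCG algorithm never restarts and $\inf_k\|g_k\|>0$.

The proof occupies this section. As in Powell's counterexamples for exact line searches [9], we prescribe the iterates and then fit the problem to them.

We take $F(x,z)=P_0(x)+z-\log z$ with $x\in\mathbb R^2$, start at $z=1$, and use $M=\operatorname{diag}(M_0(x),1)$. Then $z$ remains equal to $1$, the barrier is constant on every search line, and the subiteration reduces to
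$$\alpha^{j+1}=\alpha^j-\frac{f'(\alpha^j)}{d^TM_0(x+\alpha^jd)d}.\tag{12}$$
Assumptions 1 and 2 hold if $P_0$ is coercive and $C^2$, and if the matrices $M_0$ are bounded, uniformly positive definite and define global majorants of $P_0$.

### 6.1 Iterates on a concave quadratic

Let $H=\operatorname{diag}(1,4)$, $u_k=d_k/\|d_k\|$ and $h_k=u_k^THu_k\in[1,4]$.

**Lemma 5** Let $(\lambda,\mu,\omega)\notin\Omega$ be different from HS. There are numbers $r_k$ in a compact subset of $(0,\infty)$, and sequences $x_k,g_k,d_k$ satisfying (2)–(3) without restart, such that
$$x_{k+1}=x_k+\frac{r_k\gamma_k}{h_k}u_k,\qquad 1=x_0^THx_0\le x_k^THx_k\le2.$$
Here $g_k=-Hx_k$ for $k\ge1$, and $g_0=-d_0$ is the orthogonal projection of $-Hx_0$ on $\mathbb Ru_0$.

*Proof* We steer the ratio $s=\|g\|^2/\sigma=p/\gamma$. If $b>A$, fix $s_*>0$ so large that $1-A+As_*<\mu+bs_*$. Otherwise, put $s_*=1$. Let $S\subset(0,\infty)$ be a compact interval whose interior contains $1$, $4$, $s_*$ and $\mu/(2-\mu)$.

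A state $(x,d)$, with $g=-Hx$, is called *admissible* if
$$1\le x^THx\le2,\qquad s\in S,\qquad 0<\gamma\le\gamma_*,$$
where $\gamma_*$ is a sufficiently small constant. The symbols $O(\cdot)$ and $\asymp$ are uniform over admissible states. Primes denote the next state.

*Step 1: one transition.* Fix an admissible state and a target $s'\in S$. For $r>0$, put $t=r\gamma/h$ and $x'=x+tu$. Then
$$g'^Td=-(1+r)\sigma,\qquad D=(As+\omega-\mu r)\sigma.$$
The numerator in (3) is $e\|g'\|^2$, where $e=1-\lambda+\lambda g'^Ty/\|g'\|^2$. For bounded $r$, this is a continuous function of $r$ equal to $1-\lambda+O(\gamma)$. We choose $r$ so that
$$(1+1/s')(\mu r-As-\omega)=e\,(1+r).\tag{13}$$
With $e$ replaced by $1-\lambda$, this equation is affine in $r$, with slope $b+\mu/s'>0$ and root
$$\bar r=\frac{(1+s')(As+\omega)+(1-\lambda)s'}{\mu+bs'}.$$
Since the formula is not HS, we have $A+\omega+1-\lambda>0$. Thus $\bar r$ stays in a compact subset of $(0,\infty)$. By the intermediate value theorem, (13) has a solution $r=\bar r+O(\gamma)$.

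Suppose that $e\ne0$ at this solution. This is automatic for $\lambda<1$, and will be checked for $\lambda=1$ in Steps 3 and 5. Then $D\ne0$ and
$$\beta=-\frac{(1+1/s')\|g'\|^2}{(1+r)\sigma},\qquad g'^T\tilde d'=\frac{\|g'\|^2}{s'}>0.$$
Hence $d'=g'+|\beta|d$, and the new ratio is $s'$. Since $|\beta|\|d\|\asymp1/\gamma$ and $\|d'\|^2=\beta^2\|d\|^2+O(1)$,
$$\chi=1+O(\gamma^2),\qquad \gamma'\asymp\gamma,\qquad u'=u+\frac{p'}{\|g'\|^2}\,g'+O(\gamma^2).\tag{14}$$
Let $\Delta=\log(\|g'\|/\|g\|)$. Then
$$\Delta=\frac{g'^Ty}{\|g'\|^2}+O(\gamma^2)=-\frac{t\,g^THu}{\|g\|^2}+O(\gamma^2).\tag{15}$$
Equation (8) gives $\chi V=\gamma'\big(\mu+bs'-\lambda s'\Delta+O(\gamma^2)\big)$. Therefore
$$\frac{V'}{V}=\frac{1-A+As'}{\mu+bs'-\lambda s'\Delta}\,\big(1+O(\gamma^2)\big).\tag{16}$$
Note also that $V\asymp\gamma$, and that $x^THx$ increases by $2t\gamma+t^2h\asymp\gamma^2$.

*Step 2: the first iteration.* Fix $x_0$ off both axes, with $x_0^THx_0=1$. Choose a unit vector $u_0$ such that $\gamma_0=u_0^THx_0$ is positive and small. Set $d_0=-g_0=\gamma_0u_0$ and $r_0=(2-\mu)/\mu$.

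Then $D_0=-\gamma_0^2$, and the numerator in (3) is $\|g_1\|^2+O(\gamma_0^2)$. It follows that
$$g_1^T\tilde d_1=r_0\|g_1\|^2+O(\gamma_0^2),\qquad s_1=1/r_0+O(\gamma_0^2),\qquad \gamma_1\asymp\gamma_0.$$
So state $1$ is admissible.

If $u\perp g$, then $g^THu$ vanishes only when $x$ lies on an axis. Hence $|g^THu|$ is bounded away from zero at admissible states near $x_0$.

*Step 3: the case $b>A$.* Always choose $s'=s_*$. By (16), $V_k$ decreases geometrically as long as the construction proceeds. The path then has length $O(\gamma_0)$. For small $\gamma_0$, induction shows that all states are admissible and close to $x_0$. If $\lambda=1$, each transition is legitimate because
$$e=-\frac{t\,(g^THu+O(\gamma))}{\|g'\|^2}\ne0.$$

*Step 4: the case $b=A$.* Here $\omega=0$, $\lambda>0$ and $1-A=\mu$. Equation (16) becomes
$$\log(V'/V)=\Lambda(s')\Delta+O(\gamma^2),\qquad \Lambda(s)=\frac{\lambda s}{\mu+As},$$
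and $\Lambda$ is strictly increasing. Choose $s'\in\{1,2\}$ if $g^THu\le0$, and $s'\in\{3,4\}$ otherwise. With $\Lambda_\pm=(\Lambda(3)\pm\Lambda(2))/2>0$, equation (15) gives
$$\log(V'/V)\le\Lambda_+\Delta-\Lambda_-|\Delta|+O(\gamma^2).$$
Assume that states $1,\dots,N-1$ are admissible. Over $1\le k<N$, the sum of the $\Delta_k$ telescopes and is $O(1)$. The sum of the $\gamma_k^2$ is also $O(1)$, by the growth of $x^THx$. Hence
$$\gamma_N\le C\gamma_0\exp\Big(-\Lambda_-\sum_{1\le k<N}|\Delta_k|\Big).$$

We next bound this sum from below. The vector $u$ is within $O(\gamma)$ of a unit tangent to the level ellipse of $x^THx$, so $|\det(x,u)|$ is bounded away from zero. By (14), the sign of this determinant never changes. The polar angle of $x_k$ is therefore monotone, with increments $\asymp\gamma_k$.

During each full turn, some iterate lies within $O(\gamma_*)$ of the first axis, where $\|g\|^2=x^THx\le2$. Another lies within $O(\gamma_*)$ of the second axis, where $\|g\|^2=4x^THx\ge4$. Each turn thus adds at least a fixed positive amount to $\sum|\Delta_k|$. With $\ell_N=\sum_{1\le k<N}\gamma_k$, we obtain
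$$\gamma_N\le C'\gamma_0\exp(-\nu\ell_N),$$
where $C',\nu>0$ do not depend on $N$ or $\gamma_0$. The same bound holds at the earlier indices, so
$$\sum_{1\le k<N}\gamma_k^2\le C'\gamma_0\sum_{1\le k<N}(\ell_{k+1}-\ell_k)\exp(-\nu\ell_k)=O(\gamma_0).$$
Thus $\gamma_N=O(\gamma_0)$ and $x_N^THx_N=1+O(\gamma_0)$. For small $\gamma_0$, state $N$ is admissible, which closes the induction.

*Step 5: keeping $e\neq0$ in Step 4 when $\lambda=1$.* Now $A=b=\mu=1/2$ and $\bar r=s$. If $e=0$, then (13) forces $r=s$, that is, $t=p/h$. The equality $g'^Ty=0$ then says that
$$Z:=g^THu-p\,\|Hu\|^2/h$$
vanishes. By Step 2, $Z\ne0$ at state $1$. It suffices to show that, when $Z\ne0$, one of the two permitted values of $s'$ gives $Z'\ne0$.

We have $t=p/h+O(\gamma^2)$. Equations (14) and (16) therefore give
$$Z'=Z+p'\Gamma+O(\gamma^2),\qquad p'=\frac{2s'}{1+s'}V+O(\gamma^2),\qquad \Gamma=\frac{g^THg}{\|g\|^2}-\frac{\|Hu\|^2}{h}.$$
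If $Z'$ vanished for both values of $s'$, subtraction would give $\Gamma=O(\gamma)$. We would also have $Z=O(\gamma)$, hence $g^THu=O(\gamma)$.

However, $H^2=5H-4I$, and the pair $(u,g/\|g\|)$ is orthonormal up to $O(\gamma)$. Thus
$$\Gamma=\frac4h-h+O(\gamma),\qquad \frac{(g^THu)^2}{\|g\|^2}=(h-1)(4-h)+O(\gamma).$$
The first relation would force $h=2+O(\gamma)$, and the second expression would then equal $2+O(\gamma)$. This is a contradiction for small $\gamma_*$. ∎

### 6.2 Construction of the criterion and of the majorants

We now prove Theorem 4 for the parameters of Lemma 5. Define $m_k>0$ by
$$(1+h_k/m_k)^J=1+r_k.$$
These numbers lie in an interval $[m_-,m_+]\subset(0,\infty)$. For the function $-\frac12x^THx$, one subiteration (12) with matrix $m_kI$ multiplies the slope along $u_k$ by $1+h_k/m_k$. So $J$ subiterations lead from $x_k$ to $x_{k+1}$.

Let $X$ be the set of points, other than $x_0$, at which these subiterations start. The function $x^THx$ increases strictly along each ray $x_k+\mathbb R_+u_k$. Hence these points are distinct. Moreover, $X$ and all rays with $k\ge1$ lie at distance at least $2\varrho$ from $x_0$, for some $\varrho>0$.

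Choose a smooth function $\varphi$ such that $\varphi(w)=-w^2/2$ for $w\le2$, and $\varphi''\le m_-/8$ everywhere, with equality for $w\ge3$. Then $\Phi(x)=\varphi(\sqrt{x^THx})$ is smooth and coercive. Its Hessian is bounded and satisfies
$$\nabla^2\Phi\preceq\frac{m_-}8H\preceq\frac{m_-}2I.$$

It remains to correct the gradient at $x_0$. The vector $v=-Hx_0-g_0$ is orthogonal to $u_0$. Choose $0<\varrho'\le\varrho$ with $\|v\|\varrho'\le m_-\varrho^2/4$. Let $\Xi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ near $x_0$, and supported in the ball of center $x_0$ and radius $\varrho'$. Put
$$P_0(x)=\Phi(x)-\Xi(x)\,v^T(x-x_0).$$
Then $\nabla P_0(x_k)=g_k$ for all $k\ge0$, and $P_0=\Phi$ on every search ray. The matrices are defined as follows.

- At a point $x'\in X$ belonging to iteration $k$, take $M_0=m_kI$. The resulting quadratic exceeds $\Phi(x)$ by at least $\frac{m_-}4\|x-x'\|^2$. On the support of $\Xi$, this is at least $\|v\|\varrho'$, so the quadratic majorizes $P_0$.

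- At $x_0$, use a bound $1-\Xi(x)\le C\|x-x_0\|$ to get
$$P_0(x)-P_0(x_0)-g_0^T(x-x_0)\le\frac{m_-}4\|x-x_0\|^2+C\,|v^T(x-x_0)|\,\|x-x_0\|.$$
By Young's inequality, $M_0(x_0)=m_0I+Rvv^T$ defines a majorant for large $R$. Its curvature along $u_0$ is $m_0$.

- Elsewhere, take $M_0=(1+\sup\|\nabla^2P_0\|)I$.

Assumptions 1 and 2 hold. Assumption 3 holds as well, because the curvature of $P_0$ along each ray is at most $m_-/2$. The algorithm generates the sequence of Lemma 5, for which $\|g_k\|\ge1$ when $k\ge1$.

### 6.3 The remaining vertex

For HS, let $P_0(\xi,\upsilon)=\phi(\xi)+\upsilon^2/2$, where $\phi(0)=\phi'(0)=0$ and $\phi''(\xi)=\frac12\min(\xi^2,36)$. This function is coercive and strictly convex, and
$$\nabla^2P_0\prec\bar M:=\operatorname{diag}(24,\,16/9).$$
Put $\xi_k=6(-1/2)^k$, $x_k=(\xi_k,\,72+\xi_k^2)$ and $w_k=x_{k+1}-x_k$. Then
$$g_k=(\xi_k^3/6,\ 72+\xi_k^2),\qquad w_k=-\tfrac34\xi_k\,(2,\ \xi_k),\qquad y_k=-\tfrac3{16}\xi_k^2\,(\xi_k,\ 4).$$
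Direct computation gives
$$w_0=-g_0/4,\qquad w_{k+1}^Ty_k=0,\qquad -g_k^Tw_k=w_k^T\bar Mw_k=54\xi_k^2+\xi_k^4.\tag{17}$$

Let $J=1$ and $M_0\equiv\bar M$. Suppose that $d_k$ is a positive multiple of $w_k$, as is the case for $k=0$. By (12) and (17), the next iterate is $x_{k+1}$. Strict convexity gives $D_k>0$, and the HS formula gives $\tilde d_{k+1}^Ty_k=0$. Moreover, $\tilde d_{k+1}\ne0$, because the determinant of $(2,\xi_k)$ and $g_{k+1}$ equals $144+\xi_k^2/2+\xi_k^4/48>0$. By (2) and (17), $d_{k+1}$ is a positive multiple of $w_{k+1}$. The algorithm thus generates the whole sequence, and $\|g_k\|\ge72$.

For $J>1$, run (12) along $w_k$ with the constant matrix $m\bar M$, where $m\ge1$. The slopes remain negative, the subiterates increase strictly, and $\alpha^J$ depends continuously on $m$. For $m=1$, we have $\alpha^J\ge\alpha^1=1$. For $m=J$, convexity bounds each increment by $1/J$, so $\alpha^J\le1$. Hence $\alpha^J=1$ for some $m_k\in[1,J]$.

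The half-open segments $[x_k,x_{k+1})$ are disjoint, since $P_0$ decreases strictly along the path. Set $M_0=m_k\bar M$ on the $k$th segment and $M_0=\bar M$ elsewhere. Assumptions 1–3 hold, and the iterates are unchanged. This completes the proof of Theorem 4. ∎

Setting $\lambda=1$ in Theorems 1 and 4 gives the sharp form of the nonconvex part of [1, Theorem 2] for constant parameters.

**Corollary 1** Fix $J\ge1$ and let $\beta_{k+1}=g_{k+1}^Ty_k/D_k$, with constant $(\mu,\omega)$. The NLCG algorithm satisfies $\liminf\|g_k\|=0$ on every instance fulfilling Assumptions 1 and 2 if and only if
$$2\mu+\omega\le1\qquad\text{and}\qquad(\mu,\omega)\ne(1/2,0).$$

## 7 Conclusion

Under the assumptions of §2, the constant-parameter members of the Dai-Yuan family that always converge with the MM line search are exactly those of $\Omega$. The same potential that proves convergence also gives, in the interior of $\Omega$, an $O(\varepsilon^{-2})$ iteration bound, convergence of the gradients and, for analytic criteria, convergence of the iterates. These positive results hold for any stepsize rule satisfying Property 1.

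Two questions remain open. We do not know whether Assumption 3 is necessary when $\omega>\lambda$. Also, the counterexamples of §6.2 use discontinuous matrices $M(\cdot)$, which Assumption 2 permits, so the convergence range may be larger than $\Omega$ if $M$ is required to be constant.
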